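# Min-Max Optimization with Coupled Constraints: Hardness at Constant Parameters and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-local min-max equilibria of a $G$-Lipschitz, $L$-smooth function under jointly convex constraints in dimension $d$. The problem is trivial for $\delta\le\epsilon/G$. Bernasconi, Castiglioni, Celli and Farina proved it PPAD-hard for $\delta=\Omega(\sqrt d\,\epsilon/G)$ with a quadratic-linear objective, and asked whether the factor $\sqrt d$ can be removed.

We remove it. The problem is PPAD-hard for quadratic-linear objectives over polytopes when $G,L,\epsilon,\delta$ are all constants. This also gives constant inapproximability of gradient descent-ascent fixed points in the Euclidean norm. The proof is unconditional and does not use a PCP theorem for PPAD.

We then show that for nonconvex-concave objectives, tractability ends exactly at $\delta=\sqrt2\,\epsilon/G$. Below this value we give a polynomial-time algorithm. Above it, the problem is PPAD-hard under the single coupling constraint $\|x-y\|\le\Delta$, and deterministic algorithms need superpolynomially many queries over polytopes.

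## 1 Introduction

This paper concerns the problem
$$\min_x\max_y\ f(x,y)\qquad\text{s.t. }(x,y)\in K,$$
where $K\subseteq[0,1]^d\times[0,1]^d$ is convex and $f$ is $G$-Lipschitz and $L$-smooth. A pair $(x,y)\in K$ is an *$(\epsilon,\delta)$-solution* if
$$
\begin{aligned}
f(x,y)&\le f(x',y)+\epsilon&&\text{whenever }(x',y)\in K\text{ and }\|x'-x\|\le\delta,\\
f(x,y)&\ge f(x,y')-\epsilon&&\text{whenever }(x,y')\in K\text{ and }\|y'-y\|\le\delta.
\end{aligned}
$$
Solutions exist in the *local regime* $\delta<\sqrt{2\epsilon/L}$. Daskalakis, Skoulakis and Zampetakis [DSZ21] proved that finding one is PPAD-hard.

No deviation can gain more than $G\delta$, so the ratio $G\delta/\epsilon$ measures how much more is demanded of a solution than of an arbitrary point. Bernasconi, Castiglioni, Celli and Farina [BCCF24] lowered the ratio needed for hardness from order $d^{30}$ to order $\sqrt d$, using an objective that is quadratic in $x$ and linear in $y$. They left open hardness at a constant ratio, as well as constant inapproximability of gradient descent-ascent in $\ell_2$. We answer both questions, and for objectives concave in $y$ we identify the critical ratio.

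### 1.1 Contributions and Implications

**Hardness at constant parameters.** Our first result strengthens the main theorem of [BCCF24] within the same classes of objectives and constraints.

**Theorem 1.1** (Informal version of Theorem 3.1). *Finding an $(\epsilon,\delta)$-solution over a polytope is PPAD-hard when $G,L,\epsilon,\delta$ are absolute constants, even if $f$ is a degree-2 polynomial that is linear in $y$. The same holds for fixed points of gradient descent-ascent with Euclidean error $\Omega(G)$.*

The objective in our reduction depends only on $d$ and $G$. The instance being encoded appears only in the constraints.

**A sharp threshold.** Ratio 1, where the problem stops being trivial, turns out not to be the boundary of tractability.

**Theorem 1.2** (Informal version of Theorem 3.2). *For nonconvex-concave objectives and constant parameters, the problem is solvable in polynomial time if $G\delta/\epsilon<\sqrt2$. It is PPAD-hard under the constraint $\|x-y\|\le\Delta$ if $G\delta/\epsilon>\sqrt2$.*

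| Objective | Constraints | Ratio $G\delta/\epsilon$ | Complexity | Reference |
|---|---|---|---|---|
| quadratic-linear | polytope | $\Omega(\sqrt d)$ | PPAD-hard | [BCCF24] |
| quadratic-linear | polytope | large constant | PPAD-hard | Theorem 3.1 |
| nonconvex-concave | polytope or ball | $<\sqrt2$ | polynomial time | Theorem 3.2(i) |
| nonconvex-concave | ball | $>\sqrt2$ | PPAD-hard | Theorem 3.2(ii) |
| nonconvex-concave | polytope | $>\sqrt2$ | superpolynomial queries | Theorem 3.2(iii) |
| nonconvex-concave | polytope | $>2$ | PPAD-hard | Theorem 3.2(iv) |

We do not determine the best constant for quadratic-linear objectives. For polytopes and ratios in $(\sqrt2,2]$, our lower bound is on deterministic queries only.

### 1.2 Overview of Techniques

**Affine variational inequalities at Euclidean scale.** The factor $\sqrt d$ in [BCCF24] arises because a non-solution may violate a single coordinate, while all coordinates contribute to $G$. We build an affine variational inequality (VI) that stays hard when the permitted error is proportional to $d$. Its domain is a linear programming relaxation of the encoded nodes of an End-of-the-Line graph.

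**Imitation over an arbitrary polytope.** We keep the objective $(x-y)^\top F(x)$ of [BCCF24] and their idea of enforcing imitation through constraints. Their analysis proceeds coordinate by coordinate and needs the hypercube. We use the constraint $y\in(1-\Delta)x+\Delta Q$, which works for every polytope $Q$.

**The constant $\sqrt2$.** The deviations of the two players are orthogonal, so their gains sum to at most $\sqrt2G\delta$. Our algorithm uses bisection to find a point where the maximizer's gain is just below $\epsilon$, which forces the minimizer's gain below $\epsilon$ too. In the matching lower bound, both players have gradients of norm about $G/\sqrt2$ and want to move in the same direction. A ball constraint can obstruct only one of them.

### 1.3 Further Related Work

**Complexity of min-max optimization.** Another hardness proof for coupled constraints appears in [APSY25]. For product constraints, PPAD-hardness was established in [BC26] and extended to quadratic objectives in [BCCH26b, APSY26]. An exponential query bound is given in [BCCH26a]. These results concern inverse-polynomial accuracy and objectives that are not concave in $y$. Under product constraints, the nonconvex-concave case is tractable [OLR21].

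**Hardness in the Euclidean norm.** The closest unconditional result to our VI theorem is Rubinstein's hardness of Brouwer fixed points at constant normalized Euclidean error [Rub16], where the map is given by a general circuit. The PCP-for-PPAD conjecture [BPR16], whose proof was recently announced [Ope26], offers another route to an affine VI of the kind we need, and hence to Theorem 3.1. Our argument is independent of it. The threshold in Theorem 3.2 comes from a separate construction.

**Borrowed tools.** Opposite flows along a path originate in [HPV89]. Encoding a local version of End-of-the-Line by an error-correcting code comes from [Rub16]. We also use reversible computation [Ben73], low-degree extensions [BFL91], locally consistent distributions as in [FWK05, KRR14], and a quadratic form in the style of Motzkin and Straus [MS65]. Our linearization step is the imitation trick of [MT05].

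## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm for vectors and the spectral norm for matrices. As in [BCCF24], the bounds $G$ and $L$ hold on the entire cube $[0,1]^{2d}$. The function and its gradient are given by arithmetic circuits with gates $+,\times,\max$ and rational constants. The circuits we construct have constant multiplicative depth.

**Constraints.** The set $K$ is a nonempty polytope given by inequalities. The only exception, always stated explicitly, is the jointly convex set
$$K_\Delta^{\rm ball}=\{(x,y)\in[0,1]^{2d}:\|x-y\|\le\Delta\}.$$
The *slices* of $K$ are $K_1(y)=\{x:(x,y)\in K\}$ and $K_2(x)=\{y:(x,y)\in K\}$.

### 2.1 Problems of Interest

**Problem 1** (LR-LocalMinMax-JC). Given $f,K,G,L,\epsilon,\delta$ with $\delta<\sqrt{2\epsilon/L}$, find an $(\epsilon,\delta)$-solution.

**Problem 2** (GDAFixedPoint-JC). Given $f,K,G,L,\alpha_{\rm GDA}$, find $(x,y)\in K$ within Euclidean distance $\alpha_{\rm GDA}$ of
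$$\big(\Pi_{K_1(y)}(x-\nabla_xf(x,y)),\ \Pi_{K_2(x)}(y+\nabla_yf(x,y))\big).$$

Problem 2 belongs to PPAD [DSZ21]. That class is defined by the following problem.

**Problem 3** (End-of-the-Line). Given Boolean circuits $S,P$ with $P(0)=0\ne S(0)$, find $\omega$ such that $P(S(\omega))\ne\omega$ or $S(P(\omega))\ne\omega\ne0$.

### 2.2 Variational Inequalities and Fixed Points

The proof of Theorem 3.2 uses two known results.

**Proposition 2.1** ([BCCF24]). *There is a constant $\rho^*>0$ for which the following problem is PPAD-hard. Given $c\in[-1,1]^k$ and a matrix $D$ whose rows and columns have $\ell_1$ norm at most 1, find $z\in[0,1]^k$ with $(Dz+c)_i(z_i-z_i')\le\rho^*$ for all $i$ and all $z_i'\in[0,1]$.*

**Proposition 2.2** ([HPV89]). *For each fixed $k\ge3$ there are $M_k,c_k>0$ such that the following holds for all sufficiently small $\rho$. A deterministic algorithm that finds $z$ with $\|\Phi(z)-z\|\le\rho$, for every $M_k$-Lipschitz map $\Phi:[0,1]^k\to[0,1]^k$, needs $c_k\rho^{-(k-2)}$ evaluations in the worst case.*

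## 3 Hardness of Local Min-Max Optimization at Constant Parameters

**Quadratic-linear objectives.** The following theorem is proved in Appendix A.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For all fixed positive rationals $G,L,\epsilon,\delta$ satisfying*
$$C_0\,\epsilon/G\le\delta<\sqrt{2\epsilon/L},$$
*LR-LocalMinMax-JC is PPAD-hard. For all fixed positive rationals $G,L$ and $\alpha_{\rm GDA}\le G/(4C_0)$, GDAFixedPoint-JC is PPAD-hard. Both statements hold when $K$ is a polytope and $f$ is a degree-2 polynomial that is linear in $y$.*

Both bounds are optimal up to the constant, since every feasible point is a solution when $\delta\le\epsilon/G$ or $\alpha_{\rm GDA}\ge G$, respectively.

**Nonconvex-concave objectives.** The next theorem is proved in Appendix B. Rational parameters cannot lie exactly on the threshold.

**Theorem 3.2.** *Fix positive rationals $G,L,\epsilon,\delta$ with $\delta<\sqrt{2\epsilon/L}$. Consider LR-LocalMinMax-JC for objectives that are concave in $y$.*

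- **(i)** *If $\delta<\sqrt2\,\epsilon/G$, it is solvable in polynomial time, both over polytopes and over $K_\Delta^{\rm ball}$. The algorithm accesses $f$ only through values and gradients. If the parameters are part of the input, its running time is polynomial in the input size and $1/\delta$.*
- **(ii)** *If $\delta>\sqrt2\,\epsilon/G$, it is PPAD-hard over $K_\Delta^{\rm ball}$ for a constant $\Delta$.*
- **(iii)** *If $\delta>\sqrt2\,\epsilon/G$, no deterministic algorithm solves it over polytopes with a number of value and gradient queries polynomial in the encoding length of $K$.*
- **(iv)** *If $\delta>2\epsilon/G$, it is PPAD-hard over the polytopes $\{(x,y)\in[0,1]^{2d}:\|x-y\|_\infty\le\Delta_\infty\}$.*

### 3.1 High-Level Idea of the Proof: From Paths to Affine VIs

Most of the work for Theorem 3.1 goes into the following statement.

**Theorem 3.3.** *There is an absolute rational constant $\rho\in(0,1)$ for which the following problem is PPAD-hard. Given a polytope $Q\subseteq[0,1]^d$ and an operator $F(x)=Dx+c$ with $\|D\|\le1$ and $\|c\|_\infty\le1$, find $x\in Q$ such that*
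$$F(x)^\top(x-\bar x)\le\rho d\qquad\text{for all }\bar x\in Q.$$
*One may require that $F$ depend only on $d$, and that $d$ be a perfect square exceeding any prescribed constant.*

Ideally, a point of $Q$ would be a weighted collection of nodes of the End-of-the-Line graph. A quadratic penalty charges for pairs of nodes that are neither equal nor adjacent, so at a solution the weight concentrates near one node.

We color each path cyclically with three colors. A rock-paper-scissors interaction between the colors moves the weight backward when the total weight is small, and forward when it is large. In between, a small reward makes the total weight grow. The weight can therefore rest only at an end of a path. At the known source, the backward motion stops but the growth does not.

The graph has exponentially many nodes, so $Q$ must be a relaxation and contains spurious points. The main lemmas show that a point with small penalty is close to a combination of three consecutive true nodes. The distance is *linear* in the penalty, which is what allows us to rule out spurious solutions.

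## References

- [APSY25] I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The complexity of symmetric equilibria in min-max optimization and team zero-sum games. arXiv:2502.08519.
- [APSY26] I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139.
- [BC26] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.
- [BCCF24] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. Improved hardness results for min-max optimization with coupled constraints. arXiv:2411.03248.
- [BCCH26a] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.
- [BCCH26b] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.
- [Ben73] C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
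- [BFL91] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity*, 1991.
- [BPR16] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.
- [DSZ21] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC 2021.
- [FWK05] J. Feldman, M. Wainwright, D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory*, 2005.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- [KRR14] Y. Kalai, R. Raz, R. Rothblum. How to delegate computations: the power of no-signaling proofs. STOC 2014.
- [MS65] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
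- [MT05] A. McLennan, R. Tourky. From imitation games to Kakutani. Manuscript, 2005.
- [OLR21] D. Ostrovskii, A. Lowy, M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. *SIAM J. Optim.*, 2021.
- [Ope26] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.
- [Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.

# Appendix

## A Proofs for Quadratic-Linear Objectives

Throughout this appendix, $O(\cdot)$ hides absolute constants. In particular, they do not depend on the parameter $\gamma$ introduced in Section A.3.

### A.1 A Layered Version of End-of-the-Line

A *layered graph* has $T\ge6$ layers indexed by $t\in\mathbb Z_T$, where $3\mid T$. Layer $t$ is specified by:

- a set $V_t\subseteq\{0,1\}^n$, given by a list of constraints on at most three bits each;
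- a map $\pi_t(w)=w\oplus\phi_t(w)e_{i_t}$, where $\phi_t$ is a Boolean function of at most two bits other than bit $i_t$.

The *nodes* are the pairs $(t,w)$ with $w\in V_t$. There is an edge from $(t,w)$ to $(t+1,\pi_t(w))$ whenever both are nodes. Since $\pi_t$ is an involution, each node has at most one successor and at most one predecessor.

**Lemma A.1.** *From an End-of-the-Line instance one can compute in polynomial time a layered graph and a node $s$ without a predecessor, such that every endpoint yields a solution of the instance. Here an endpoint is a node without a successor, or a node other than $s$ without a predecessor.*

*Proof.* Assume that all gates have fan-in at most two. A string consists of two registers and a workspace with one bit per gate of $S$ and $P$. Consider four programs. Each starts with an arbitrary $\omega$ in one register and zeros elsewhere, and writes one fresh bit per instruction.

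- Program 1 starts from register one. It evaluates $S(\omega)$, copies the result to register two, and evaluates $P$ on it.
- Program 2 starts from register two. It evaluates $P(\omega)$, copies the result to register one, and evaluates $S$ on it.
- Program 3 starts from register two and copies it to register one.
- Program 4 starts from register one and copies it to register two.

*Stage $j$* of a program is the set of strings reachable after $j$ instructions. It is described by requiring that each written bit equal its gate value, and that each bit that is neither initial nor written be zero. Each instruction is a map of the required form, and it is a bijection between consecutive stages in both directions.

The layers are, cyclically, the stages of Program 1 in order, Program 2 in reverse, Program 3 in order, and Program 4 in reverse. Use the identity map at the four junctions. Repeat a layer as needed, again with the identity map, so that $T\ge6$ and $3\mid T$.

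At three of the junctions the two sets coincide. Hence edges can be missing only between the final stages of Programs 1 and 2. The final string of Program 1 on input $\omega$ has a successor exactly when $P(S(\omega))=\omega$. The final string of Program 2 on input $\omega$ has a predecessor exactly when $S(P(\omega))=\omega$. Let $s$ be the latter node for $\omega=0$. ∎

### A.2 A Polyhedral Relaxation

**Encoding.** Let $h\ge2$ be the least integer with $h^h\ge n$. Pad the strings with bits constrained to be zero, so that $n=h^h$. Let $\mathbb F$ be a field of characteristic two with $q\in[2h^2,4h^2)$ elements. Fix $H\subset\mathbb F$ of size $h$, and identify the bit positions with $H^h\subset\Omega:=\mathbb F^h$.

For a string $w$, let $\hat w:\Omega\to\mathbb F$ be its unique polynomial extension of individual degree less than $h$. Then $\widehat{w\oplus w'}=\hat w+\hat w'$. Note that $|\Omega|=q^h\le n^4$.

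**Pseudo-nodes.** A *type* is a pair $(t,b)\in\mathbb Z_T\times\{0,1\}$. Its constraints are those of $V_t$ together with $\phi_t(w)=b$. Its *color* is $t\bmod3$. A *pseudo-node* $\mu$ of this type consists of:

- for each axis-parallel line of $\Omega$, a distribution over polynomials of degree less than $h$ on that line;
- for each set of three points of $\Omega$, a distribution over assignments to those points that are Boolean on $H^h$ and satisfy every constraint whose bits lie in the set.

All distributions involving a point $\alpha$ must have the same marginal at $\alpha$. We write $X(\alpha)$ for a random variable with this law. Each node $(t,w)$ is identified with the deterministic pseudo-node $\hat w$. A union bound within each triple gives:
$$\text{if }\Pr[X(\alpha)\ne\hat w(\alpha)]<\tfrac13\text{ for all }\alpha,\text{ then }(t,w)\text{ is a node of the same type as }\mu.\tag{1}$$

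A *state* is a formal sum $z=\sum\lambda_\mu\mu$ with $\lambda_\mu\ge0$ and at most one pseudo-node per type. Its coordinates are the probabilities above, multiplied by $\lambda_\mu$. In these coordinates the states form a polyhedral cone $\mathcal Z$ of polynomial size, defined by nonnegativity and equality of marginals. Let $\mathbf m_c(z)$ be the total weight of color $c\in\mathbb Z_3$, and let $|z|=\sum_c\mathbf m_c(z)$.

**Conflict.** For $\mu$ of type $(t,b)$, let $p(\mu)$ and $p^+(\mu)$ list, for each $\alpha\in\Omega$, the laws of
$$(t,X(\alpha))\qquad\text{and}\qquad(t+1,\ X(\alpha)+b\,\hat e_{i_t}(\alpha))$$
on $\Sigma=\mathbb Z_T\times\mathbb F$. Extend $p,p^+,\mathbf m$ and $|\cdot|$ linearly to the span of $\mathcal Z$. Use the inner product $\langle p,p'\rangle=\mathbb E_\alpha\sum_{\varsigma\in\Sigma}p(\alpha,\varsigma)p'(\alpha,\varsigma)$, with $\alpha$ uniform in $\Omega$. Define the symmetric bilinear form
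$$C(z,z')=|z||z'|-\langle p(z),p(z')\rangle-\langle p^+(z),p(z')\rangle-\langle p(z),p^+(z')\rangle.$$

For two pseudo-nodes, at most one of the three inner products is nonzero, and it is a probability of agreement. Hence $0\le C(\mu,\mu')\le1$, and $C(\mu,\mu')=1$ unless the layers are equal or consecutive. Equal or adjacent nodes have conflict zero.

We measure errors in the seminorm
$$\|z\|_*=\langle p(z),p(z)\rangle^{1/2}+\langle p^+(z),p^+(z)\rangle^{1/2}+\|\mathbf m(z)\|_1.$$
We have $|C(z,z')|\le\|z\|_*\|z'\|_*$, and states satisfy $\|z\|_*\le3|z|$. If $\mu$ and a node $v=(t,w)$ have the same type, then
$$\|\mu-v\|_*\le2\sqrt2\,\max_\alpha\Pr[X(\alpha)\ne\hat w(\alpha)].\tag{2}$$

**Lemma A.2.** *Let $X,X'$ be independent, each coming from a pseudo-node or from the extension of a fixed string. Put $\mathrm{dis}(\alpha)=\Pr[X(\alpha)\ne X'(\alpha)]$. Then $\max_\alpha\mathrm{dis}(\alpha)\le2\,\mathbb E_\alpha\mathrm{dis}(\alpha)$.*

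*Proof.* Distinct polynomials of degree less than $h$ agree at fewer than $h$ points. So for every axis-parallel line $\ell$ through $\alpha$,
$$\mathbb E_{\alpha'\in\ell}\,\mathrm{dis}(\alpha')\ge(1-h/q)\Pr[\text{the polynomials on }\ell\text{ differ}]\ge(1-h/q)\,\mathrm{dis}(\alpha).\tag{3}$$
Resampling the $h$ coordinates of $\alpha$ one at a time produces a uniform point. Applying (3) at each step loses a total factor $(1-h/q)^h\ge1/2$. ∎

**Lemma A.3.** *Let $z$ be a state and $v=v_0$ a node of color $c$. Write $v_{-1},v_1$ for its predecessor and successor, when they exist. Set $m_j=\mathbf m_{c+j}(z)$ and $z^*=\sum_jm_jv_j$, where the sum is over those $j\in\{-1,0,1\}$ for which $v_j$ exists. Then*
$$\|z-z^*\|_*\le36\,C(v,z).$$
*In particular, $m_j\le36\,C(v,z)$ if $v_j$ does not exist.*

*Proof.* By linearity and the triangle inequality, it suffices to treat a single pseudo-node $z=\mu$. The left side is then at most 6, so assume $C(v,\mu)<1/6$.

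Write $v=(t,w)$. The type of $\mu$ must be $(t+j,b)$ with $j\in\{-1,0,1\}$. Let $w'$ be $w\oplus b\,e_{i_{t-1}}$, $w$, or $\pi_t(w)$ for $j=-1,0,1$, respectively. In all three cases,
$$C(v,\mu)=\mathbb E_\alpha\Pr[X(\alpha)\ne\hat w'(\alpha)].$$
By Lemma A.2, each of these probabilities is at most $2C(v,\mu)<1/3$. By (1), $(t+j,w')$ is a node of type $(t+j,b)$.

This node is $v_j$. That is immediate for $j=0,1$. For $j=-1$, the constraint $\phi_{t-1}(w')=b$ gives $\pi_{t-1}(w')=w$. Now apply (2). ∎

**Lemma A.4.** *Let $z$ be a state with $m=|z|>0$ and $\Gamma=C(z,z)\le m^2/2000$. One can compute in polynomial time a node $v$ such that $C(v,z)=O(\Gamma/m)$ and the color of $v$ has weight at least $m/12$ in $z$.*

*Proof.* Each pseudo-node has conflict below 1 with at most six types. Thus $m^2-\Gamma\le6m\max_\mu\lambda_\mu$, and the heaviest pseudo-node $\mu$ has $\lambda_\mu\ge m/12$. Since conflicts are nonnegative,
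$$C(\mu,z)\le12\Gamma/m,\qquad C(\mu,\mu)\le144\Gamma/m^2.$$

For two independent copies of $\mu$, Lemma A.2 gives $\mathrm{dis}(\alpha)\le288\Gamma/m^2<1/4$ for all $\alpha$. Let $W(\alpha)$ be the most likely value of $X(\alpha)$. The largest probability is at least the collision probability, so $\Pr[X(\alpha)\ne W(\alpha)]\le\mathrm{dis}(\alpha)$.

By the first inequality in (3), the two polynomials on any axis-parallel line differ with probability below $1/2$. Hence one polynomial has probability above $1/2$, and it agrees with $W$ on that line. So $W$ has degree less than $h$ on every axis-parallel line. It therefore equals $\hat w$, where $w$ is its restriction to $H^h$, which is Boolean.

By (1), $w$ defines a node $v$ of the same type as $\mu$. By (2), $\|\mu-v\|_*=O(\Gamma/m^2)$. Finally,
$$C(v,z)\le C(\mu,z)+3m\|\mu-v\|_*=O(\Gamma/m).\qquad∎$$

### A.3 From Approximate Equilibria to Endpoints

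Fix a sufficiently small rational constant $\gamma>0$. Set
$$\beta=\gamma^4,\qquad\tau=\beta^2,\qquad\theta=\beta^2\tau^2,\qquad\mathcal Q=\{z\in\tau s+\mathcal Z:|z|\le1\}.$$
Define the antisymmetric form
$$J(z,z')=\sum_{c\in\mathbb Z_3}\mathbf m_c(z')\big(\mathbf m_{c-1}(z)-\mathbf m_{c+1}(z)\big).$$
To each $z\in\mathcal Q$ associate the linear payoff
$$u_z(z')=\beta|z||z'|-C(z,z')+\sigma(z)J(z,z'),\qquad\text{where }\sigma(z)=\gamma(2|z|-1).$$

**Lemma A.5.** *Suppose that $z\in\mathcal Q$ satisfies $u_z(z'-z)\le\theta$ for every $z'\in\mathcal Q$. Then Lemma A.4 applies to $z$ and returns an endpoint.*

*Proof.* Write $u=u_z$, $\sigma=\sigma(z)$, $m=|z|$ and $\Gamma=C(z,z)$. Then $u(z)=\beta m^2-\Gamma$. Since $m\ge\tau$, we have $\theta\le\beta^2m^2$.

▷ **The conflict is small.** Writing $z=\tau s+z_0$ with $z_0\in\mathcal Z$, and using $C(s,s)=0$, gives $\Gamma\ge2\tau C(s,z)$.

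Suppose $\sigma\le0$. As $s$ has no predecessor, Lemma A.3 gives $\sigma J(z,s)\ge-36\gamma C(s,z)\ge-C(s,z)/2$. If instead $\sigma>0$, then $m>1/2$ and $\tau\sigma J(z,s)\ge-\tau\gamma m\ge-\beta m^2$. These bounds give the first inequality below, and the deviation $z'=\tau s$ gives the second:
$$-\tfrac34\Gamma-\beta m^2\le\tau u(s)\le\beta m^2-\Gamma+\theta.\tag{4}$$
It follows that $\Gamma\le12\beta m^2$, so Lemma A.4 applies.

▷ **Two bounds on payoffs.** For a node $v'$, the deviation $\tau s+(1-\tau)v'$ and (4) give $(1-\tau)u(v')\le3\beta m^2$. Therefore
$$u(v')\le4\beta m\quad\text{for every node }v'.\tag{5}$$
If $m\le3/4$, the deviation $z+y/4$ gives
$$u(y)\le4\theta\quad\text{for every state }y\text{ with }|y|\le1.\tag{6}$$

▷ **Rounding.** Let $v$ be the node from Lemma A.4, and use the notation of Lemma A.3. Then
$$m_0\ge m/12,\qquad C(v,z)+\|z-z^*\|_*=O(\Gamma/m)=O(\beta m).\tag{7}$$
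Expanding $C(z-z^*,z-z^*)=O(\beta\Gamma)$ yields
$$C(z^*,z)=\tfrac12\Gamma+\tfrac12C(z^*,z^*)+O(\beta\Gamma).\tag{8}$$

Assume for contradiction that $v$ is not an endpoint. Then $v_1$ exists, and $v_{-1}$ exists unless $v=s$. If $v\ne s$, then $2m_{-1}m_1=C(z^*,z^*)=O(\Gamma)$ by (7). If $v=s$, then $m_{-1}=O(\Gamma/m)$. In either case,
$$e:=\min(m_{-1},m_1)=O(\gamma^2m).\tag{9}$$

▷ **Case 1: $m\ge3/4$, or $m\le1/4$ and $v\ne s$.** Here $|\sigma|\ge\gamma/2$, and $v_j$ exists for $j=\operatorname{sign}\sigma$. By (7),
$$u(v)=|\sigma|(m_{-j}-m_j)+O(\beta m).$$
So (5) gives $m_{-j}\le m_j+O(\gamma^3m)$. Together with (9), this gives $m_{-j}=O(\gamma^2m)$.

We have $\sigma J(z,v_j)=|\sigma|(m_0-m_{-j})$ and $C(v_j,z^*)\le m_{-j}$. Hence, by (7),
$$u(v_j)\ge|\sigma|(m_0-m_{-j})-m_{-j}-O(\beta m)\ge\gamma m/24-O(\gamma^2m).$$
This contradicts (5).

▷ **Case 2: $1/4<m<3/4$ and $v\ne s$.** Since $u(s)\ge-2$, the second inequality in (4) gives $\Gamma\le\beta m^2+3\beta^2$.

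Put $\bar v=v_{-1}+v_0+v_1$ and $y=z^*-e\bar v$. By (7) and (9), $e\le m_0$, so $y$ is a state of weight $m-3e$. The state $z^*$ has the same color weights as $z$, and $J(z,\bar v)=0$. Hence $J(z,y)=0$.

By (7), $C(\bar v,z)=m_{-1}+m_1+O(\beta)$. Using (8) and (9),
$$C(y,z)=\tfrac12\Gamma+m_{-1}m_1-e(m_{-1}+m_1)+O(\gamma^2\beta)\le\tfrac12\Gamma+O(\gamma^2\beta).$$
Consequently,
$$u(y)\ge\beta m^2-\tfrac12\Gamma-O(\gamma^2\beta)\ge\beta/32-O(\gamma^2\beta).$$
This contradicts (6).

▷ **Case 3: $m<3/4$ and $v=s$.** Now $z^*=m_0s+m_1v_1$ with $m_0\ge\tau$. So $z^*\in\mathcal Q$ and $C(z^*,z^*)=0$. By (7) and (8),
$$\theta\ge u(z^*-z)=\Gamma-C(z^*,z)+O(\gamma m\|z-z^*\|_*)=\tfrac12\Gamma+O(\gamma\Gamma)\ge\tfrac14\Gamma.$$
Thus $u(z)\ge\beta m^2-4\theta>4\theta$, which contradicts (6). ∎

### A.4 Proof of Theorem 3.3

**Making the payoff affine.** The only term of $u_z$ that is not linear in $z$ is $g(\mathbf m(z))^\top\mathbf m(z')$, where
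$$g_c(a)=\gamma\big(2(a_0+a_1+a_2)-1\big)(a_{c-1}-a_{c+1}).$$
The map $g$ is $O(1)$-Lipschitz on $[0,1]^3$. For a small rational constant $\kappa$, fix a finite rational $\kappa$-net $\mathcal A$ of $[0,1]^3$. On pairs $(z,\nu)$, where $z\in\mathcal Q$ and $\nu$ is a distribution on $\mathcal A$, define
$$U_{z,\nu}(z',\nu')=\beta|z||z'|-C(z,z')+\sum_a\nu_a\,g(a)^\top\mathbf m(z')+\sum_a\nu'_a\big(2a^\top\mathbf m(z)-\|a\|^2\big).$$
This is affine in $(z,\nu)$ and linear in $(z',\nu')$. Suppose that
$$U_{z,\nu}(z'-z,\nu'-\nu)\le\kappa^2\quad\text{for all feasible }(z',\nu').\tag{10}$$

Changing only $\nu$, to the point mass at the net point nearest $\mathbf m(z)$, gives $\sum_a\nu_a\|a-\mathbf m(z)\|^2\le2\kappa^2$. Therefore $\|\sum_a\nu_ag(a)-g(\mathbf m(z))\|=O(\kappa)$. Changing only $z$ now gives $u_z(z'-z)\le O(\kappa)$, which is at most $\theta$ for small $\kappa$. By Lemmas A.5 and A.1, a pair satisfying (10) yields a solution of End-of-the-Line.

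**Choosing coordinates.** Inject $\Sigma$ into $\mathbb F_2^r$ with $2^r\le2|\Sigma|$. For $\alpha\in\Omega$ and $\chi\in\mathbb F_2^r$, set
$$\tilde p(\alpha,\chi)=\sum_{\varsigma\in\Sigma}(-1)^{\chi\cdot\varsigma}p(\alpha,\varsigma).$$
On $\mathcal Q$, the entries of $\tilde p(z)$ and $\tilde p^+(z)$ lie in $[-1,1]$. Parseval's identity gives $\langle p,p'\rangle=\mathbb E_{\alpha,\chi}\,\tilde p(\alpha,\chi)\tilde p'(\alpha,\chi)$.

Let $M$ be a polynomially bounded multiple of $2^r|\Omega|$ that exceeds the number of coordinates of $\mathcal Z$. Represent $(z,\nu)$ by a vector $\xi$ with $k=6+|\mathcal A|$ blocks of length $M$:

- two blocks list $\tilde p(z)$ and $\tilde p^+(z)$ in the same order, repeating each entry equally often;
- each $\mathbf m_c(z)$ and each $\nu_a$ fills one constant block;
- the last block lists the coordinates of $z$, padded with zeros.

This representation is linear and injective. With $d=kM$, the vectors $x=(\xi+\mathbf 1)/2$ form an explicitly described polytope $Q\subseteq[0,1]^d$.

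Expand $|z|=\sum_c\mathbf m_c(z)$. Each term of $U$ is then a constant times the average, over $i\in[M]$, of one of two quantities: the product of the $i$-th entries of a block of $\xi$ and a block of $\xi'$, or the $i$-th entry of a block of $\xi'$. Hence
$$U_{z,\nu}(z'-z,\nu'-\nu)=\frac BM\,F(x)^\top(x-x'),\qquad F(x)=(D_0\otimes I_M)x+c_0\otimes\mathbf 1_M.$$
Here $D_0\in\mathbb Q^{k\times k}$, $c_0\in\mathbb Q^k$ and $B\ge1$ do not depend on the instance. We take $B$ large enough that $\|D_0\|\le1$ and $\|c_0\|_\infty\le1$.

With $\rho=\kappa^2/(Bk)$, every solution in the sense of Theorem 3.3 satisfies (10). Replacing $M$ by a suitable multiple makes $d$ a sufficiently large perfect square. ∎

### A.5 Proof of Theorem 3.1

Take an instance $(Q,F)$ from Theorem 3.3. Set $\Delta=\rho/2$ and $C_0=16/\rho$, and assume $\sqrt d\ge\max(G/L,\delta/\Delta)$.

**Objective function.** Let
$$f=\frac{G}{4\sqrt d}\,f_0,\qquad f_0(x,y)=(x-y)^\top F(x).$$
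We have $\nabla_xf_0=F(x)+D^\top(x-y)$ and $\nabla_yf_0=-F(x)$. On the cube, their norms are at most $3\sqrt d$ and $2\sqrt d$. The Hessian of $f_0$ has norm at most 3. So $f$ is $G$-Lipschitz and $(G/\sqrt d)$-smooth, hence $L$-smooth.

**Constraints.** Let
$$K=\{(x,y):x\in Q,\ y\in(1-\Delta)x+\Delta Q\}.$$
This polytope lies in $Q\times Q$ and contains $(y,y)$ for all $y\in Q$. Its points satisfy $\|x-y\|\le\Delta\sqrt d$.

**From LR-LocalMinMax-JC to the VI.** Let $(x,y)$ be an $(\epsilon,\delta)$-solution, and let $\bar x\in Q$. Put $t=\delta/(\Delta\sqrt d)\le1$ and
$$\bar y=(1-\Delta)x+\Delta\bar x,\qquad x'=x+t(y-x),\qquad y'=y+t(\bar y-y).$$
Since $(y,y)$ and $(x,\bar y)$ belong to $K$, convexity shows that $(x',y)$ and $(x,y')$ belong to $K$. Both $\|y-x\|$ and $\|\bar y-y\|$ are at most $\Delta\sqrt d$, so both deviations have length at most $\delta$.

The two displacements sum to $t\Delta(\bar x-x)$. Therefore
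$$
\begin{aligned}
f_0(x,y')-f_0(x',y)&=t\Delta\,F(x)^\top(x-\bar x)-(x'-y)^\top D(x'-x)\\
&\ge\frac{\delta}{\sqrt d}\,F(x)^\top(x-\bar x)-\Delta\sqrt d\,\delta.
\end{aligned}
$$
The solution conditions give $f(x,y')-f(x',y)\le2\epsilon$. Rearranging,
$$F(x)^\top(x-\bar x)\le\Big(\frac{8\epsilon}{G\delta}+\Delta\Big)d\le\rho d.$$
Thus $x$ solves the VI.

**From GDAFixedPoint-JC to the VI.** Use the same construction with $\delta=G$, $\epsilon=G^2/C_0$, and additionally $\sqrt d\ge GC_0$. Let $(x,y)$ solve GDAFixedPoint-JC, and write $g=\nabla_xf(x,y)$ and $\hat x=\Pi_{K_1(y)}(x-g)$.

For $x'\in K_1(y)$, the projection inequality gives
$$g^\top(\hat x-x')\le(\hat x-x)^\top(x'-\hat x)\le\alpha_{\rm GDA}\|x'-x\|.$$
Also $g^\top(x-\hat x)\le\alpha_{\rm GDA}G$. By smoothness, a deviation of length at most $\delta$ gains at most
$$\alpha_{\rm GDA}(G+\delta)+\frac{G\delta^2}{2\sqrt d}\le\epsilon.$$
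The same argument applies to $y$. So $(x,y)$ is an $(\epsilon,\delta)$-solution, and $x$ solves the VI by the previous paragraph. ∎

## B Proofs for Nonconvex-Concave Objectives

### B.1 Proof of Theorem 3.2(i)

Each subproblem below maximizes a concave Lipschitz function over a slice, possibly intersected with a ball centered at a point of the slice. The ellipsoid method, run in the affine hull of the slice, returns a feasible rational point with any prescribed additive error. Its running time is polynomial in the input size and the logarithm of the inverse error [GLS88].

We use the two hypotheses in the form $L\delta^2/2<\epsilon$ and $G\delta<\sqrt2\,\epsilon$.

**Satisfying the minimizer.** Start from any $(x,y_0)\in K$, and keep $y_0$ fixed. Maximize $\nabla_xf(x,y_0)^\top(x-x')$ over $x'\in K_1(y_0)$ with $\|x'-x\|\le\delta$, to additive error $\epsilon/40$. If the value found is at least $\epsilon/40$, replace $x$ by $x+(x'-x)/80$ and repeat.

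By smoothness, each step lowers $f$ by at least $\epsilon/3200-\epsilon/6400=\epsilon/6400$. To control bit lengths, we then replace $x$ by a nearby feasible point of fixed polynomial bit length, losing at most half of this decrease. For a polytope, we round and project onto the slice. For the ball, we contract slightly toward $y_0$ and round. The number of steps is $O(G\sqrt d/\epsilon)=O(\sqrt d/\delta)$.

At termination, the true maximum is at most $\epsilon/20$. Let $x'$ be any feasible local deviation, and let $t=1/\sqrt2$. Use smoothness from $x$ to $x+t(x'-x)$, and the Lipschitz bound from there to $x'$:
$$f(x,y_0)-f(x',y_0)\le\frac\epsilon{20}+t^2\epsilon+(1-t)G\delta\le\Big(\frac1{20}+\frac12+\sqrt2-1\Big)\epsilon<\epsilon.$$

**Balancing the two gains.** Now keep $x$ fixed. For $y\in K_2(x)$, let $A(y)$ and $B(y)$ be the largest gains of the minimizer and the maximizer at $(x,y)$, over feasible deviations of length at most $\delta$. We have shown that $A(y_0)<\epsilon$.

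Put $\xi=(2\epsilon^2-G^2\delta^2)/(8\epsilon)\in(0,\epsilon/4]$. For optimal deviations $x',y'$,
$$A(y)+B(y)=f(x,y')-f(x',y)\le\sqrt2\,G\delta\le2\epsilon-2\xi.\tag{11}$$

The function $B$ is $2G$-Lipschitz on $K_2(x)$. Indeed, let $y'$ be a feasible local deviation from $y$, and let $\tilde y\in K_2(x)$. The segment from $\tilde y$ to $y'$ contains a point within $\delta$ of $\tilde y$ and within $\|y-\tilde y\|$ of $y'$.

By concavity, we can compute an estimate $\tilde B$ of $B$ with error at most $\xi/2$. If $\tilde B(y_0)\le\epsilon-\xi$, then $(x,y_0)$ is a solution. Otherwise, compute an $(\epsilon/4)$-approximate maximizer $y_1$ of $f(x,\cdot)$ on $K_2(x)$. It satisfies $\tilde B(y_1)\le\epsilon-\xi$.

Bisect the segment $[y_0,y_1]$ until it yields points $y_a,y_b$ with
$$\|y_a-y_b\|\le\frac{\xi}{4G},\qquad\tilde B(y_a)>\epsilon-\xi\ge\tilde B(y_b).$$
Then $\epsilon-2\xi\le B(y_b)\le\epsilon$. By (11), $A(y_b)\le\epsilon$, so $(x,y_b)$ is a solution. The number of bisection steps is polynomial, because $\log(1/\xi)$ is polynomial in the input size. ∎

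### B.2 Proof of Theorem 3.2(ii)–(iv)

**A smooth fixed-point problem.** We reduce from the problem of finding $z$ with $\|\Phi(z)-z\|\le\rho$, where $\rho\le1$ and $\Phi:[0,1]^k\to[0,1]^k$. The Jacobian $J_\Phi$ is assumed to have norm at most $\Lambda$ and to be $\Lambda$-Lipschitz.

This problem is PPAD-hard with $\Lambda=\mathrm{poly}(k)$ and constant $\rho$. Given $F(z)=Dz+c$ from Proposition 2.1, write $a_+=\max(a,0)$ and put
$$\Phi_i(z)=z_i+\tfrac14\Big((1-z_i)\,(-F_i(z))_+^2-z_i\,(F_i(z))_+^2\Big).$$
Since $|F_i|\le2$, this maps the cube to itself. The largest violation in coordinate $i$ is $z_i(F_i)_++(1-z_i)(-F_i)_+$, and its square is at most $4|\Phi_i(z)-z_i|$. So any rational $\rho\le(\rho^*)^2/4$ suffices.

**Objective function.** Fix a small rational constant $\eta\in(0,1/10)$. Set
$$\zeta=\frac{\eta}{(1+\Lambda)(1+\delta)},\qquad\Delta=\frac\delta\eta,\qquad\Delta_\infty=\frac{\eta\zeta\rho}{k}.$$
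Choose an integer $r=\mathrm{poly}(k,\Lambda,1/\rho)$ such that
$$\zeta\rho\sqrt r\ge\max(\delta/\eta^2,\ 2\delta/\Delta_\infty).\tag{12}$$
Let $d=kr$, and split $x$ into blocks $x^1,\dots,x^r\in[0,1]^k$. Define
$$\Psi(x)=(1-\zeta)x+\zeta\big(\Phi(x^1),\dots,\Phi(x^r)\big),$$
$$f_0(x,y)=-N(\Psi(x)-y),\qquad\text{where }N(w)=\sqrt{\Delta^2+\|w\|^2}.$$

The function $N$ is convex, so $f_0$ is concave in $y$. With $g=\nabla N(\Psi(x)-y)$, we have
$$\nabla_yf_0=g,\qquad\nabla_xf_0=-J_\Psi^\top g.$$
Here $\|g\|\le1$ and $\|J_\Psi-I\|\le\eta$. Both $\nabla N$ and $J_\Psi$ are $(\eta/\delta)$-Lipschitz. Hence $f_0$ is $\sqrt2(1+O(\eta))$-Lipschitz and $O(\eta/\delta)$-smooth on the entire cube.

Let $f=af_0$, with a rational $a=(1-O(\eta))G/\sqrt2$ chosen so that $f$ is $G$-Lipschitz. For small $\eta$, it is also $L$-smooth.

Call $x$ *unsolved* if none of its blocks solves the fixed-point problem. For such $x$, write
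$$\ell=\|\Psi(x)-x\|\ge\zeta\rho\sqrt r,\qquad u=(\Psi(x)-x)/\ell.$$

**Lemma B.1.** *Suppose that $x$ is unsolved and $\|x-y\|\le\eta\ell$. If either player moves within the cube by a vector $h$ with $\|h\|\le\delta$, that player's gain in $f_0$ is at least $u^\top h-O(\eta\delta)$.*

*Proof.* We have $\Psi(x)-y=\ell u+(x-y)$, and $\Delta\le\eta\ell$ by (12). Thus $\|g-u\|=O(\eta)$. Both $\nabla_yf_0$ and $-\nabla_xf_0$ are therefore within $O(\eta)$ of $u$. Smoothness bounds the second-order error by $O(\eta\delta)$. ∎

**Circuit representation.** The circuits have no square-root gate, so we approximate $\psi(t)=\sqrt{\Delta^2+t}$ on $[0,d]$. Its third derivative is bounded by a constant. Given $\xi>0$, take a rational step function with $\mathrm{poly}(d,1/\xi)$ pieces that is within $\xi$ of $\psi''$. Integrating twice gives a function of the form
$$\tilde\psi(t)=\Delta+\frac t{2\Delta}+\sum_ja_j(t-t_j)_+^2.$$

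Let $\tilde N(w)=\tilde\psi(\|w\|^2)$. For $\|w\|^2\le d$, the gradients of $\tilde N$ and $N$ differ by at most $2\xi d^{3/2}$. Their Hessians differ by at most $6\xi d$ almost everywhere. On this ball, the Hessian of $N$ has eigenvalues at least $\Delta^2/(\Delta^2+d)^{3/2}$.

So for an inverse-polynomial $\xi$, the function $\tilde N$ is convex and $(2/\Delta)$-smooth on the ball, and $\|\nabla\tilde N-\nabla N\|\le\eta$. Concavity, the Lipschitz and smoothness estimates for $f_0$, and Lemma B.1 all hold with $\tilde N$ in place of $N$. The resulting $f$ and $\nabla f$ have polynomial-size circuits of constant multiplicative depth.

**Part (ii): the ball.** Let $(x,y)\in K_\Delta^{\rm ball}$ with $x$ unsolved, and put $w=x-y$. Then $\|w\|\le\Delta\le\eta\ell$. Consider the moves
$$h_x=(1-\eta)\delta u-\eta^2w,\qquad h_y=(1-\eta)\delta u+\eta^2w.$$
Each has norm at most $\delta$, and inner product at least $(1-2\eta)\delta$ with $u$. With $\lambda=(1-\eta)\delta/\ell\le\eta^2$,
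$$
\begin{aligned}
x+h_x&=(1-\lambda-\eta^2)x+\eta^2y+\lambda\Psi(x),\\
y+h_y&=(\eta^2-\lambda)x+(1-\eta^2)y+\lambda\Psi(x).
\end{aligned}
$$
These are convex combinations, so both moves stay in the cube.

After the respective moves, the difference between the players is $(1-\eta^2)w\pm(1-\eta)\delta u$. For one of the two signs, the cross term in the squared norm is nonpositive. For that sign, the squared norm is at most
$$(1-\eta^2)^2\Delta^2+\delta^2=(1-\eta^2+\eta^4)\Delta^2\le(1-\eta^2/4)^2\Delta^2.\tag{13}$$
That move is feasible. By Lemma B.1, its gain in $f$ is at least $(1-O(\eta))G\delta/\sqrt2$, which exceeds $\epsilon$ for small $\eta$. Thus in every $(\epsilon,\delta)$-solution, some block of $x$ solves the fixed-point problem.

**Part (iii): queries over polytopes.** Fix $k$, and let $\Phi_0$ be a map as in Proposition 2.2. Average its values on a grid of mesh $\Theta_k(\rho)$, using a smooth partition of unity. This gives a self-map $\Phi$ of the cube with $\|\Phi-\Phi_0\|\le\rho$ everywhere and $\Lambda=O_k(\rho^{-2})$. Evaluating $\Phi$ and $J_\Phi$ takes $O_k(1)$ queries to $\Phi_0$. Construct $f$ from $\Phi$ as above.

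Let $E\subseteq\mathbb R^d$ be the $k$-dimensional subspace of vectors whose $r$ blocks are equal. Choose a rational polytope $P\subset E$, with $O_{k,\eta}(1)$ facets, that lies between the centered balls of $E$ of radii $(1-\eta^2/4)\Delta$ and $\Delta$. Set
$$K=\{(x,y)\in(E\cap[0,1]^d)^2:x-y\in P\}.$$
Both moves from part (ii) remain in $E$, and by (13) one of them is feasible. Hence every $(\epsilon,\delta)$-solution gives a $2\rho$-approximate fixed point of $\Phi_0$.

Both $r$ and the encoding length of $K$ are $O_k(\rho^{-c})$, for an exponent $c$ independent of $k$. One query to $f$ or $\nabla f$ costs $O_k(r)$ queries to $\Phi_0$. An algorithm whose query count is a polynomial of degree $b$ would therefore find approximate fixed points with $O_k(\rho^{-c(b+1)})$ queries. This contradicts Proposition 2.2 for $k>c(b+1)+2$.

**Part (iv): the $\ell_\infty$ constraint.** Let $x$ be unsolved, and let $w=x-y$ satisfy $\|w\|_\infty\le\Delta_\infty$. Then $\|w\|\le\Delta_\infty\sqrt{kr}\le\eta\ell$. As in [BCCF24], divide the coordinates between the players:
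$$I_x=\{i:u_iw_i\le0\},\qquad I_y=\{i:u_iw_i>0\}.$$
For one of these sets $I$, the restriction $u_I$ has norm at least $1/\sqrt2$. Let the corresponding player move by
$$h=\delta\,u_I/\|u_I\|=\lambda\,(\Psi(x)-x)_I.$$
By (12), $\lambda\le\sqrt2\,\delta/\ell\le\Delta_\infty\le1$.

In each coordinate, $w_i$ and its change have opposite signs, and both have magnitude at most $\Delta_\infty$. So the coupling constraint is preserved. The point $x+h$ lies in the cube, since each coordinate lies between $x_i$ and $\Psi_i(x)$. For $i\in I_y$, the value $y_i+h_i$ lies between $y_i$ and $x_i+h_i$. The move is therefore feasible.

Since $u^\top h\ge\delta/\sqrt2$, Lemma B.1 gives a gain in $f$ of at least $(1-O(\eta))G\delta/2$. This exceeds $\epsilon$ for small $\eta$. Hence every $(\epsilon,\delta)$-solution again solves the fixed-point problem. ∎
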